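# Order-optimal wavelet earth mover's distance in linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sheorey and Jacobs approximate the earth mover's distance (EMD) with cost $\|x-y\|^s$ by a weighted sum of absolute wavelet coefficients. The error is measured by a *bounds ratio*, for which they give loose estimates. We determine the best possible ratio up to an absolute constant and construct a wavelet transform that attains it. The result covers histograms with $N=m^n$ bins, where $n\ge2$ and $m\ge2$ is a power of two, and every concave nondecreasing cost of the Euclidean distance. The transform is deterministic and invertible, has exactly $N-1$ coefficients, and takes $O(N)$ arithmetic operations with a constant independent of the dimension. For the cost $\|x-y\|^s$, $0<s\le1$, its ratio has order $n^{s/2}\min\{\log m,1/(1-s)\}$, and no embedding into $L_1$, linear or not, has a ratio of smaller order.

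For distributions on $[0,1]^n$ and $s<1$ we obtain the optimal order $n^{s/2}/(1-s)$. The original formula has ratio at least $2^{n-1}$ there, for all real continuous compactly supported orthonormal tensor product wavelets. Our absolute constants are large, and the results are theoretical.

**Keywords:** Earth mover's distance, wavelets, lifting, Hölder spaces, Banach–Mazur distance.

## 1 Introduction

**Histogram descriptors:** The EMD between two histograms is the least cost of transporting one onto the other. When many pairs must be compared, we would like to convert each histogram once into a vector, so that $\ell_1$ distances between vectors approximate the EMD. Such a descriptor should be short, quick to compute and accurate.

**Wavelet EMD:** Let $p$ be the difference of two distributions on $\mathbb R^n$, and let $\dot\mu(p)$ be their EMD for the cost $\|x-y\|^s$, $0<s<1$. Sheorey and Jacobs [22] proposed the formula

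$$C_0\sum_k|p_k|+C_1\sum_\lambda2^{-j(s+n/2)}|p_\lambda|,\tag{1}$$

where $p_k$ and $p_\lambda$ are orthonormal approximation and detail coefficients and $j$ is the scale of $\lambda$. Their main theorem, as corrected in [7], says that (1) is equivalent to $\dot\mu$ on a compact domain when $C_0,C_1>0$.

The *bounds ratio* of an approximation $\hat\mu$ is the least $C_U/C_L$ such that $C_L\hat\mu\le\dot\mu\le C_U\hat\mu$. Their theorem makes this ratio finite. It leaves open how the ratio must depend on the dimension, the cost and the number of bins.

**An optimal basis:** We answer this question for the costs $\omega(\|x-y\|)$ with $\omega$ concave and nondecreasing. Consider the grid $\{0,\dots,m-1\}^n$, with $n\ge2$ and $m\ge2$ a power of two. Put

$$H=\{1,2,4,\dots,m\},\qquad w(h)=\omega(\sqrt n\,h),\qquad K=\max_{r\in H}\ \frac r{\omega(r)}\sum_{h\in H,\ h\ge r}\frac{w(h)}h.\tag{2}$$

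Theorem 1 gives a biorthogonal wavelet transform, computable in linear time, with bounds ratio $O(K)$. Theorem 2 shows that every $L_1$ descriptor has ratio $\Omega(K)$, whatever its length or computation time. Theorem 3 treats continuous distributions. Table 1 lists some cases.

| Cost $\omega(t)$ | Domain | Optimal bounds ratio |
|---|---|---|
| $t$ | grid | $\sqrt n\log m$ |
| $t^s$, $0<s<1$ | grid | $n^{s/2}\min\{\log m,1/(1-s)\}$ |
| $\min\{t,\tau\}$, $\sqrt n\le\tau\le m\sqrt n$ | grid | $\sqrt n\log(2\tau/\sqrt n)$ |
| $t^s$, $0<s<1$ | $[0,1]^n$ | $n^{s/2}/(1-s)$ |

Table 1: Optimal ratios for $n\ge2$, up to absolute constants. Each is attained by a basis.

The construction starts from a spline pyramid, which has the right accuracy but is redundant. To remove the redundancy we make each coarse value recoverable from two marked points of the next finer grid. This needs a corrective bump at one of the two points, and steep bumps would spoil the accuracy. We therefore place the marked points like the words of an error correcting code, which leaves room for very wide bumps. We also make the corrections respond only to second differences, so that they do not accumulate across scales.

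## 2 Related Work

The isomorphism between Hölder spaces and $\ell_\infty$ goes back to Ciesielski [6] in one dimension and to Bonic, Frampton and Tromba [3] in several. Bíma [1] gives an explicit upper bound on the Banach–Mazur distance between the corresponding transportation space on $[0,1]^n$ and $\ell_1$. Dilworth, Kutzarova and Ostrovskii [8] and Medina and Tresch [19] study this distance for finite metric spaces. We know of no earlier determination of its joint order in $n$ and $s$ for the Euclidean cube.

Craig and Yu [7] showed that the equivalence in [22] can fail for $C_0=0$, and gave two repairs. Ling and Okada [18] compare histograms by the $\ell_1$ norms of a Gaussian pyramid. Leeb and Coifman [17] prove equivalences between semigroup norms and duals of Hölder norms. Fox and Lu [9] approximate the EMD within $1+\varepsilon$ in near linear time in fixed dimension, by solving an optimization problem for each pair.

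Charikar [4] and Indyk and Thaper [14] embed EMD into $L_1$ through random hierarchical partitions. The Euclidean partitions of Charikar *et al.* [5] already give the factor $\sqrt n$ in such embeddings. These embeddings average over many trees, so they are redundant and do not provide a basis. Our main contribution is to reach the optimal order with a basis, deterministically and in linear time.

For the cost $\omega(t)=t$, Khot and Naor [15] proved the sharp lower bound on the Hamming cube. Naor and Schechtman [20] proved that the distortion on planar grids is unbounded, so the claim of [22] for $s=1$ cannot hold uniformly in the grid size. Gartland and Ostrovskii [10] found the sharp planar bound. Gartland, Ostrovskii, Rabani and Young [11] then proved the bound $\Omega(n\log m)$ for the $\ell_1$ ground distance. For power costs, our lower bound can be deduced from theirs by comparing metrics. For general concave costs we follow their method of random test measures and isoperimetry, using stratified samples that handle all $n\ge2$ together.

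Our correction step is a form of Sweldens' lifting [23]. The use of Hellinger distance to get dimension free rounding estimates comes from Raz [21] and Kindler *et al.* [16]. We also use the greedy argument of Gilbert and Varshamov and a discrete form of Glaeser's inequality.

## 3 Theory

We fix notation in section 3.1, define the transform in section 3.2 and prove the main theorem in section 3.3. Sections 3.4 and 3.5 give the lower bounds.

### 3.1 EMD with a concave cost and its dual

Throughout, $n\ge2$ and $\|\cdot\|$ is the Euclidean norm. The function $\omega$ on $[0,\infty)$ is concave and nondecreasing, with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. Thus $\omega(\|x-y\|)$ is a metric, and $\omega(ct)\le c\,\omega(t)$ for $c\ge1$.

Write $G_\ell=\{0,\dots,\ell-1\}^n$. Histograms live on $G_m$, where $m\ge2$ is a power of two, and $N=m^n$. For an array $p$ with sum zero,

$$\dot\mu(p)=\min\Big\{\sum_{x,y}q(x,y)\,\omega(\|x-y\|):\ q\ge0,\ \ p=\sum_{x,y}q(x,y)(\delta_x-\delta_y)\Big\}.\tag{3}$$

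This is a norm. By Kantorovich–Rubinstein duality it equals the maximum of $\langle f,p\rangle$ over potentials with $f(x)-f(y)\le\omega(\|x-y\|)$.

We extend arrays on $G_\ell$ to $\mathbb Z^n$ by mirroring, so that they are invariant under $x_i\mapsto-1-x_i$ and $x_i\mapsto x_i+2\ell$. Transposes always refer to the finite grids. We measure second differences by

$$\Delta(g)=\max\{|g(x+\xi)-2g(x)+g(x-\xi)|:\ x,\xi\in\mathbb Z^n,\ \|\xi\|_\infty\le3\}.$$

### 3.2 A lifted spline transform

**Splines:** Fix an integer $M\ge1$. Let $U,U'$ be independent random vectors with independent coordinates, each coordinate being a sum of three independent uniform variables on $\{0,\dots,M-1\}$. Define

$$(B_Mg)(x)=\mathbb E\,g\big(\lfloor(x+U-U')/M\rfloor\big).$$

Since $\lfloor(-1-y)/M\rfloor=-1-\lfloor y/M\rfloor$ for integers $y$, this maps arrays on $G_\ell$ to arrays on $G_{M\ell}$. We will often use the following property:

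$$(B_Mg)(x)\text{ is an average of values }g(k)\text{ with }\|k-\lfloor x/M\rfloor\|_\infty\le3.\tag{4}$$

For $x\in G_{M\ell}$ it remains true after the points $k$ are folded back into $G_\ell$.

**Bumps:** The number $V$ of integer vectors with $\|x\|_1\le n/16$ satisfies

$$V\le16^{n/16}\sum_{x\in\mathbb Z^n}16^{-\|x\|_1}=\big(2^{1/4}\cdot\tfrac{17}{15}\big)^n<2^{n/2}.\tag{5}$$

Visit the points $k\in G_\ell$ in lexicographic order. Let $u_k$ be the first vector in $\{0,1\}^n$ such that $\|u_k-u_l\|_1>n/16$ for all earlier $l$ with $\|k-l\|_1\le n/16$. It exists because at most $V^2<2^n$ vectors are excluded. Put $z_k=4k+u_k$. Since $\|z_k-z_l\|_1\ge\max\{\|k-l\|_1,\|u_k-u_l\|_1\}$,

$$\|z_k-z_l\|_1>n/16\qquad(k\ne l).\tag{6}$$

On $G_{64\ell}$ define

$$Q_k=16z_k+\{5,\dots,11\}^n,\qquad\theta_k(x)=\Big(1-\frac8n\operatorname{dist}_1(x,Q_k)\Big)_+^2,\qquad\Theta g=\sum_kg(k)\theta_k,$$

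where $\operatorname{dist}_1$ is the $\ell_1$ distance. For $M=64L$, set $T_M=B_L\Theta$. This also maps arrays on $G_\ell$ to arrays on $G_{M\ell}$.

**Marked points:** With $\mathbf 1=(1,\dots,1)$, put

$$x_k^+=L(16z_k+8\cdot\mathbf 1),\qquad x_k^-=2Mk+(M-1)\mathbf 1-x_k^+.$$

These points lie in the block $Mk+G_M$ and are symmetric about its centre. Define

$$(Rf)(k)=\tfrac12\big(f(x_k^+)+f(x_k^-)\big),\qquad D=2(I-RB_M),\qquad S=B_M+T_MD.\tag{7}$$

The following properties are proved in Appendix A.

**Lemma 1.** *Let $g$ be an array on $G_\ell$, let $x,y\in G_{M\ell}$ and let $d=\|x-y\|$. Where $T_M$, $R$ or $D$ occurs, assume that $64$ divides $M$.*

*(a) $B_{M'}B_M=B_{M'M}$ and $B_{M'}T_M=T_{M'M}$. The matrix $T_M$ is nonnegative, with row sums at most $1$.*

*(b) $RT_M=\frac12I$ and $\|Dg\|_\infty\le\Delta(g)$.*

*(c) If $\|g\|_\infty\le1$, then*
$$|B_Mg(x)-B_Mg(y)|\le7\min\{1,d/M\},\qquad\Delta(B_Mg)\le2^9\min\{1,\sqrt n/M\}^2.$$

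*(d) If $\|g\|_\infty\le1$, then*
$$|T_Mg(x)-T_Mg(y)|\le2^{10}\min\{1,d/(\sqrt nM)\},\qquad\Delta(T_Mg)\le6\cdot10^6/M^2.$$

By (b), $RS=I$, and $S$ preserves constants.

**Scales:** Let $M_0=2^{24}$ and $h_0=1$. Let $h_{j+1}$ be the least $h\in H$ with $h\ge M_0h_j$ and $w(h)\ge2w(h_j)$. Stop at $h_J$ when there is no such $h$. Then

$$2w(h_j)\le w(h_{j+1})\le M_0w(h_j),\qquad w(m)\le M_0w(h_J).\tag{8}$$

Indeed, either $h_{j+1}=M_0h_j$ or $w(h_{j+1}/2)<2w(h_j)$. Likewise, either $m<M_0h_J$ or $w(m)<2w(h_J)$.

**The transform:** Put $\Gamma_j=G_{m/h_j}$. For $1\le j\le J$, let $R_j,D_j,S_j$ be the operators (7) with $\ell=m/h_j$ and $M=h_j/h_{j-1}$. The approximation arrays of $p$ are

$$a_0=p,\qquad a_j=S_j^Ta_{j-1}.$$

For $j<J$, form the detail array $b_j$ from $a_j$ by subtracting $a_j(x_k^+)$ from the entries at both $x_k^+$ and $x_k^-$, for every $k\in\Gamma_{j+1}$. Form $b_J$ from $a_J$ by setting the entry at the origin to zero. Leaving out the entries forced to vanish, we have

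$$\sum_{j<J}(|\Gamma_j|-|\Gamma_{j+1}|)+|\Gamma_J|-1=N-1$$

coefficients. Our replacement for (1) is

$$\hat\mu(p)=\sum_{j=0}^Jw(h_j)\,\|b_j\|_1.\tag{9}$$

### 3.3 EMD in the new wavelet domain

The next lemma controls the combined effect of the corrections at all scales. Write $r_i=\sqrt n\,h_i$.

**Lemma 2.** *Let $g$ be an array on $\Gamma_j$ with $\|g\|_\infty\le1$, and let $f=S_1\cdots S_jg$. For $x,y\in G_m$ and $d=\|x-y\|$,*

$$|f(x)-f(y)|\le7\min\Big\{1,\frac d{h_j}\Big\}+2^{20}\sum_{i=1}^j\min\Big\{1,\frac d{r_i}\Big\}\min\Big\{1,\frac{r_i}{h_j}\Big\}^2.\tag{10}$$

*The sum over $i$ is at most $4d/h_j$.*

*Proof.* Put $g_j=g$, $g_{i-1}=S_ig_i$, $e_i=D_ig_i$ and $\epsilon_i=\|e_i\|_\infty$. By Lemma 1(a) and downward induction,

$$g_i=B_{h_j/h_i}\,g+\sum_{l=i+1}^jT_{h_l/h_i}\,e_l,\tag{11}$$

where the $l$th term uses the bumps belonging to $\Gamma_l$. Parts (b), (c) and (d) give

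$$\epsilon_i\le\Delta(g_i)\le2^9\min\{1,r_i/h_j\}^2+6\cdot10^6\sum_{l=i+1}^j(h_i/h_l)^2\epsilon_l.$$

Let $v_i=\min\{1,d/r_i\}$, let $X=\sum_{i=1}^jv_i\epsilon_i$, and let $Y$ be the sum in (10). For $i<l$ we have $v_i\le(h_l/h_i)v_l$. Also $\sum_{i<l}h_i/h_l\le1/(M_0-1)$. Multiplying the last display by $v_i$ and summing gives

$$X\le2^9Y+\frac{6\cdot10^6}{M_0-1}X\le2^9Y+\frac X2.$$

So $X\le2^{10}Y$. Now apply the first inequalities of (c) and (d) to (11) with $i=0$. This bounds $|f(x)-f(y)|$ by $7\min\{1,d/h_j\}+2^{10}X$, which proves (10).

Finally, the $r_i$ at least double at each step, so $Y\le(d/h_j)\sum_i\min\{h_j/r_i,r_i/h_j\}\le4d/h_j$. □

We can now prove the main result.

**Theorem 1.** *Let $n$, $m$ and $\omega$ be as in section 3.1, and let $K$ be given by (2). The transform of section 3.2 is a linear bijection from the arrays on $G_m$ with sum zero onto $\mathbb R^{N-1}$, and*

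$$2^{-28}\,\dot\mu(p)\le\hat\mu(p)\le2^{24}K\,\dot\mu(p).\tag{12}$$

*The transform and its inverse can be computed deterministically with $O(N)$ arithmetic operations and $O(\log m)$ evaluations of $w$, including all preprocessing. The implied constants are absolute.*

*Proof.* **Inversion.** Let $E_j=R_j^T$. This operator splits the mass at $k$ equally between $x_k^+$ and $x_k^-$, and $S_j^TE_j=I$. For $j<J$ the array $a_j-b_j$ lies in the range of $E_{j+1}$. Hence

$$a_j=b_j+E_{j+1}\big(a_{j+1}-S_{j+1}^Tb_j\big).\tag{13}$$

Each $S_j$ preserves constants, so $a_J$ has sum zero and $a_J=\sum_kb_J(k)(\delta_k-\delta_0)$. The transform is therefore injective. It is bijective because the dimensions agree.

**First inequality.** Put $F_j=E_1\cdots E_j$, with $F_0=I$. Then $F_j\delta_k$ is a probability distribution on the block $h_jk+G_{h_j}$. By (13),

$$p=\sum_{j<J}\big(F_j-F_{j+1}S_{j+1}^T\big)b_j+F_Ja_J.$$

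Fix $j<J$ and $x\in\Gamma_j$. Let $B,T$ be the operators used in $S_{j+1}$, and put $\tau_k=(T\delta_k)(x)$. Then $\tau_k\ge0$ and $\sum_k\tau_k\le1$. By (7),

$$\big(F_j-F_{j+1}S_{j+1}^T\big)\delta_x=\big[F_j\delta_x-F_{j+1}B^T\delta_x\big]-2\sum_k\tau_k\big[F_{j+1}\delta_k-F_{j+1}B^TE_{j+1}\delta_k\big].$$

Each bracket is a difference of two probability distributions. The first lies in one block of side $h_{j+1}$. By (4), the second lies in blocks at most three steps from it in each coordinate. Each bracket therefore has EMD at most $\omega(4\sqrt n\,h_{j+1})\le4w(h_{j+1})$. By (8), the whole expression has EMD at most $12M_0w(h_j)$.

Also $\dot\mu(F_J(\delta_k-\delta_0))\le w(m)\le M_0w(h_J)$. The triangle inequality now gives $\dot\mu(p)\le12M_0\hat\mu(p)\le2^{28}\hat\mu(p)$.

**Second inequality.** We first show that

$$\sum_jw(h_j)\min\{1,t/h_j\}\le2K\omega(t)\qquad(t\ge1).\tag{14}$$

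Let $r$ be the largest element of $H$ with $r\le t$. By (8), the terms with $h_j\le r$ total at most $2w(r)$. If there are other terms, then $t<2r$, and they total at most $2r\sum_{h\in H,\,h>r}w(h)/h$. The two bounds add up to at most $2K\omega(r)$, which proves (14).

By (3), it suffices to treat $p=\delta_x-\delta_y$ with $d=\|x-y\|\ge1$. We have $\|b_j\|_1\le\|a_j\|_1$, and $\|a_j\|_1$ is the maximum of $f(x)-f(y)$ over the arrays $f$ of Lemma 2. So we multiply (10) by $w(h_j)$ and sum over $j$. By (14), the first term contributes at most $14K\omega(d)$. We split the remaining double sum in two.

- *Terms with $r_i\le d$.* For fixed $i$, (14) bounds the sum over $j$ by $2K\omega(r_i)=2Kw(h_i)$. By (8), these bounds total at most $4K\omega(d)$.
- *Terms with $r_i>d$.* For fixed $j$, the sum over $i$ is at most $2$, and at most $4d/h_j$ by Lemma 2. By (14), the total is at most $8K\omega(d)$.

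Thus $\hat\mu(\delta_x-\delta_y)\le(14+12\cdot2^{20})K\omega(d)\le2^{24}K\omega(d)$.

**Running time.** The operator $B_2^T$ is a separable filter of fixed length followed by subsampling. We apply it one axis at a time. Each pass halves the array, so all $n$ passes together cost an absolute constant times the input size. By Lemma 1(a), the same holds for $B_M^T$ when $M$ is a power of two. The bumps have disjoint supports (Appendix A), so $\Theta$ has at most one nonzero entry per row. Hence $S_j^T$ and $E_j$ cost $O(|\Gamma_{j-1}|)$ operations.

Choosing one $u_k$ takes $O(n4^n)$ operations. The estimate used for (5) gives at most $2^n$ integer vectors with $\|x\|_1\le n/8$, so tabulating one $\theta_k$ takes $O(n14^n)$ operations. Since $|\Gamma_{j-1}|\ge M_0^n|\Gamma_j|$, preprocessing at level $j$ also costs $O(|\Gamma_{j-1}|)$. Summing over $j$ gives $O(N)$, both for the transform and for (13). □

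For $\omega(t)=t^s$ the maximum in (2) is attained at $r=1$, and

$$K=n^{s/2}\sum_{i=0}^{\log_2m}2^{-i(1-s)}.\tag{15}$$

This gives the first two rows of Table 1. For the third row, the expression in (2) equals $\sum_{h\ge r}\min\{\sqrt n,\tau/h\}$ when $r\le\tau$, and is at most $2$ when $r>\tau$.

### 3.4 Can another descriptor do better?

For $A\subset G_\ell$, let $\partial A$ be the set of grid edges with exactly one end in $A$. The next lemma, proved in Appendix B, gives sparse random histograms that a set with small boundary can barely distinguish from the uniform one.

**Lemma 3.** *(a) Let $\ell$ be a power of two. For each power of two $t$ with $2\le t\le\ell/8$ there is a random nonnegative array $\sigma_t$ on $G_\ell$, of mass $\ell^n$, with the following properties. At least a third of the points of $G_\ell$ always lie at distance at least $\sqrt n\,t/32$ from its support. For every $A\subset G_\ell$,*

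$$\sum_t\frac1t\,\mathbb E\big|\sigma_t(A)-|A|\big|\le\frac{12|\partial A|}n.$$

*(b) For $n\ge8$ there is a random nonnegative array $\sigma$ on $G_2$, of mass $2^n$, with the following properties. At least half of the points of $G_2$ always lie at distance at least $\sqrt n/4$ from its support. For every $A\subset G_2$, we have $\mathbb E\big|\sigma(A)-|A|\big|\le16|\partial A|/n$.*

**Theorem 2.** *Let $n$, $m$ and $\omega$ be as in section 3.1. For any map $\Psi$ from the probability histograms on $G_m$ into an $L_1$ space, the approximation $\|\Psi(p_1)-\Psi(p_2)\|_1$ has bounds ratio at least $2^{-11}K$.*

*Proof.* We use the following linearization theorem ([20], Lemma 3.1; in this generality [10], equation (1.3) and section 5). Over a finite metric space, the infimal distortion of EMD in $L_1$ equals the infimal distortion of linear maps from the arrays with sum zero into finite dimensional $\ell_1$ spaces. So suppose that finitely many functions $f_\alpha$ satisfy

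$$\dot\mu(p)\le\sum_\alpha|\langle f_\alpha,p\rangle|\le\Lambda\,\dot\mu(p)$$

for all such arrays. We must show that $K\le2^{11}\Lambda$. Decomposing each $f_\alpha$ into its level sets gives weights $c_A\ge0$ with

$$\dot\mu(p)\le\sum_Ac_A|p(A)|,\qquad\sum_Ac_A|1_A(x)-1_A(y)|\le\Lambda\,\omega(\|x-y\|).\tag{16}$$

Fix $r\in H$ with $r\le m/2$. For $\ell\le m/r$, restrict the sets $A$ to the subgrid $rG_\ell$, which we identify with $G_\ell$. Summing the second inequality over its edges gives

$$\sum_Ac_A|\partial A|/n\le\Lambda\,\ell^n\omega(r).\tag{17}$$

Take $\ell=m/r$ and $p=1-\sigma_t$ on this subgrid. The potential $\omega(r\operatorname{dist}(\cdot,\operatorname{supp}\sigma_t))$ shows that $\dot\mu(p)\ge\ell^nw(rt)/96$. Then (16), Lemma 3(a) and (17) give

$$\sum_{2\le t\le\ell/8}\frac{w(rt)}t\le1152\,\Lambda\,\omega(r),\tag{18}$$

where $t$ runs over powers of two.

If $n\ge8$, take $\ell=2$ and $p=1-\sigma$. In the same way $\dot\mu(p)\ge2^nw(r)/8$, and Lemma 3(b) gives

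$$w(r)\le128\,\Lambda\,\omega(r).\tag{19}$$

This also holds for $n<8$, because $\Lambda\ge1$ and $w(r)\le\sqrt n\,\omega(r)$.

The expression maximized in (2) is $\omega(r)^{-1}\sum_{1\le t\le m/r}w(rt)/t$. At most four terms of this sum are missing from (18), and each is at most $w(r)$. So the expression is at most $(1152+512)\Lambda$. For $r=m$ it equals $w(m)/\omega(m)\le2w(m/2)/\omega(m/2)\le256\Lambda$. □

### 3.5 Why not tensor product wavelets?

Formula (1) uses $2^n-1$ wavelet orientations at each scale. A concentrated mass can excite many of them at once, and this makes the ratio exponential.

**Proposition 1.** *Let $\phi,\psi$ be a real, continuous, compactly supported orthonormal scaling function and wavelet on $\mathbb R$, with $\int\phi=1$. Use their tensor product basis in (1), with any $C_0\ge0$, $C_1>0$ and $0<s\le1$. Then the bounds ratio for distributions on $[0,1]^n$ is at least $2^{n-1}$.*

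*Proof.* Write $\psi_{jk}(t)=2^{j/2}\psi(2^jt-k)$, and similarly for $\phi$. Choose $j\ge0$ and $k$ so that both functions are supported in $[0,1]$. The periodic function $\sum_l\psi(y-l)^2$ has mean $1$, so some $t\in[0,1]$ satisfies $\sum_l|\psi(2^jt-l)|\ge1$. Also $\sum_l|\phi(2^jt-l)|\ge1$, since the translates of $\phi$ sum to $1$. Consider

$$p=\psi_{jk}\otimes(2^{j/2}\phi_{jk})^{\otimes(n-1)},\qquad p'=\psi_{jk}\otimes\delta_t^{\otimes(n-1)}.$$

Both are multiples of differences of probability distributions. The contraction $x\mapsto(x_1,t,\dots,t)$ carries $p$ to $p'$, so $\dot\mu(p')\le\dot\mu(p)$.

The only nonzero coefficient of $p$ is at scale $j$ and equals $2^{j(n-1)/2}$. The absolute coefficients of $p'$ at that scale total at least $(2\cdot2^{j/2})^{n-1}$. Hence (1) is at least $2^{n-1}$ times as large for $p'$ as for $p$. Replacing $\delta_t$ by narrow densities gives the same bound, in the limit, for distributions with densities. □

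## 4 EMD for continuous distributions and partial histograms

### 4.1 Continuous distributions

Let $\omega(t)=t^s$. Let $\mathcal F$ be the completion, under the EMD norm $\dot\mu$, of the signed Borel measures of total mass zero on $[0,1]^n$. Its dual is the Hölder space $\dot C^s([0,1]^n)$ of functions modulo constants, normed by the Hölder seminorm. The *Banach–Mazur distance* between two spaces is the infimum of $\|W\|\|W^{-1}\|$ over isomorphisms $W$ between them.

**Theorem 3.** *Let $n\ge2$, $0<s<1$ and $K_s=n^{s/2}/(1-2^{s-1})$. There are Lipschitz functions $\psi_\lambda$ on $[0,1]^n$ and weights $w_\lambda>0$ such that $p\mapsto(w_\lambda\int\psi_\lambda\,dp)_\lambda$ extends to an isomorphism of $\mathcal F$ onto $\ell_1$, with*

$$2^{-28}\,\dot\mu(p)\le\sum_\lambda w_\lambda\Big|\int\psi_\lambda\,dp\Big|\le2^{24}K_s\,\dot\mu(p).\tag{20}$$

*Every $L_1$ descriptor of the probability distributions on $[0,1]^n$ has bounds ratio at least $2^{-11}K_s$. The Banach–Mazur distances from $\mathcal F$ to $\ell_1$ and from $\dot C^s([0,1]^n)$ to $\ell_\infty$ both equal $n^{s/2}/(1-s)$ up to absolute constant factors.*

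*Proof.* Put $M=\max\{M_0,2^{\lceil1/s\rceil}\}$. When $m$ is a power of $M$, the scales of section 3.2 are $h_j=M^j$. The operator $S$ from $G_{M^i}$ to $G_{M^{i+1}}$ does not depend on $m$. Below, $C_n$ denotes constants depending only on $n$.

**Limit functions.** Take $g$ on $G_{M^i}$ with $\|g\|_\infty\le1$. For $l\ge i$, let $g_l=S\cdots Sg$ be its refinement to $G_{M^l}$. Lemma 2 gives

$$|g_l(x)-g_l(y)|\le2^{23}M^{i-l}\|x-y\|.$$

Regard $g_l$ as a step function on $[0,1]^n$. By (4) and Lemma 1(a,b), $\|g_{l+1}-g_l\|_\infty\le C_nM^{i-l}$. So $g_l$ converges uniformly to a Lipschitz function $\Phi_ig$.

The linear maps $\Phi_i$ preserve constants, have norm at most $C_n$ for the supremum norms, and satisfy $\Phi_i=\Phi_{i+1}S$. Each application of $S$ reaches at most $C_n$ cells. Hence $\Phi_ig(x)$ depends only on the values $g(k)$ with $\|M^{-i}k-x\|\le C_nM^{-i}$.

**Coefficients.** For a measure $p$ of mass zero, put $a^{(i)}(k)=\int\Phi_i\delta_k\,dp$. Then $a^{(0)}=0$ and $a^{(i)}=S^Ta^{(i+1)}$. For $i\ge1$, form the details $b^{(i)}$ from $a^{(i)}$ as in section 3.2. Each retained entry is the integral of a Lipschitz function $\psi_\lambda$, to which we give the weight $(\sqrt nM^{-i})^s$.

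Let $p_l$ place the mass $a^{(l)}(k)$ at $M^{-l}k$. By Theorem 1, (15) and rescaling, the part of the sum in (20) with $i\le l$ lies between $2^{-28}\dot\mu(p_l)$ and $2^{24}K_s\dot\mu(p_l)$.

Let $f$ have Hölder seminorm at most $1$, and put $f_l(k)=f(M^{-l}k)$. Then $\int f\,dp_l=\int\Phi_lf_l\,dp$, and the properties of $\Phi_l$ give $\|\Phi_lf_l-f\|_\infty\le C_nM^{-ls}$. By duality, $\dot\mu(p-p_l)\to0$. This proves (20).

**Surjectivity.** Prescribe coefficients that vanish beyond level $i$. Theorem 1 gives an array $a^{(i)}$ with these coefficients. For $l\ge i$ put $a^{(l+1)}=R^Ta^{(l)}$. These later arrays have zero details and bounded $\ell_1$ norms, and $S^Ta^{(l+1)}=a^{(l)}$.

Let $p$ be a weak limit point of the corresponding measures. For $g$ on any fixed level, $\langle g_l,a^{(l)}\rangle$ is independent of $l$, and $g_l$ converges uniformly to a continuous function. So $p$ has exactly these approximation arrays. The range of the coefficient map is therefore dense in $\ell_1$. By (20), its extension to $\mathcal F$ is onto.

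**Lower bounds.** Apply Theorem 2 to the grids $m^{-1}G_m$ and let $m\to\infty$ in (15). This gives the bound for descriptors, and so for the distance from $\mathcal F$ to $\ell_1$. The upper bound passes to the dual spaces by taking adjoints. Conversely, an isomorphism between $\mathcal F^*$ and $\ell_\infty$ embeds $\mathcal F$ with no greater distortion into $\ell_\infty^*$, which is an $L_1$ space. Finally, $1-2^{s-1}$ is comparable to $1-s$. □

### 4.2 Partial histograms

Hanin's norm [12] of an arbitrary array $p$ on $G_m$ is

$$\mu(p)=\max\{\langle f,p\rangle:\ |f|\le1,\ f(x)-f(y)\le\omega(\|x-y\|)\}.$$

On arrays with sum zero it is the EMD for the concave cost $\min\{\omega,2\}$. Let $c=\sum_xp(x)$ and $p'=p-c\delta_0$. Since $|c|\le\mu(p)$ and $\mu(\delta_0)=1$,

$$\mu(p)\le\mu(p')+|c|\le3\mu(p).$$

Apply Theorem 1 to the truncated cost. Then $2^{28}\hat\mu(p')+|c|$ uses $N$ coefficients and approximates $\mu(p)$ with ratio $O(K)$, where $K$ is computed for $\min\{\omega,2\}$. Theorem 2 shows that this order is again optimal.

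## 5 Some implementation notes

**1. Size of the constants:** We have not optimized the constants, and we report no experiments. With $M_0=2^{24}$, the transform has only one level when $m<2^{24}$. Theorem 1 settles orders of growth and makes no claim of better accuracy than (1) on small histograms.

**2. Allowing redundancy:** If a basis is not required, the corrections can be dropped and the constants become much smaller. Choose the scales with $M_0=2$, so that $w(h_{j+1})\le4w(h_j)$ and $w(m)\le2w(h_J)$. Put

$$a_j=B_{h_j}^Tp,\qquad\tilde\mu(p)=\sum_jw(h_j)\|a_j\|_1.$$

This pyramid has fewer than $N/(1-2^{-n})$ entries and takes $O(N)$ operations. Lemma 1(c) and (14) give $\tilde\mu\le14K\dot\mu$.

For the reverse bound, place $a_j(k)$ at the bin $h_jk$. By (4), passing from $a_j$ to $a_{j+1}$ costs at most $4w(h_{j+1})\|a_j\|_1$. Cancelling $a_J$ costs at most $w(m)\|a_J\|_1$. Hence $\dot\mu\le16\tilde\mu$, and the bounds ratio is at most $224K$.

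## 6 Conclusion and future work

On dyadic grids of dimension at least two, the quantity (2) gives the optimal order of the bounds ratio for every concave cost of the Euclidean distance. A deterministic wavelet transform with no redundancy attains this order in linear time. For power costs with $s<1$, the construction extends to the cube and gives the order of the Banach–Mazur distance between the Hölder space and $\ell_\infty$.

Our wavelets are biorthogonal and vary with position. We do not know whether an orthonormal or translation invariant basis can reach the same order. It also remains to find a basis of optimal order whose constants are small enough for practical use.

## Appendix A Proof of Lemma 1

**(a)** If $v$ is uniform on $\{0,\dots,M'-1\}$ and $v'$ is independent and uniform on $\{0,\dots,M-1\}$, then $v+M'v'$ is uniform on $\{0,\dots,M'M-1\}$. For integers $y,c$ we also have

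$$\big\lfloor(\lfloor y/M'\rfloor+c)/M\big\rfloor=\big\lfloor(y+M'c)/(M'M)\big\rfloor.$$

These facts give $B_{M'}B_M=B_{M'M}$, and hence $B_{M'}T_M=T_{M'M}$.

Let $k\ne l$ and $a=\|z_k-z_l\|_1\ge1$. In a coordinate where $z_k$ and $z_l$ differ by $c\ge1$, the boxes $Q_k,Q_l$ are $16c-6\ge10c$ apart. By (6), the supports of $\theta_k$ and $\theta_l$ are therefore at $\ell_1$ distance at least

$$10a-n/4>6a\ge6.\tag{21}$$

In particular $0\le\sum_k\theta_k\le1$, which gives the claim about row sums.

**(b)** The point $\lfloor x_k^+/L\rfloor$ is the centre of $Q_k$, and $\Theta g=g(k)$ on $Q_k$. By (4), $T_Mg(x_k^+)=g(k)$.

Next, $\lfloor x_k^-/L\rfloor=64k+55\cdot\mathbf 1-16u_k$. Points within $\ell_\infty$ distance $3$ of this have all coordinates in $[36,42]\cup[52,58]$ modulo $64$. Points of any $Q_l$ have all coordinates in $[5,11]\cup[21,27]$ modulo $64$. The $\ell_1$ distance between two such points is at least $9n$. So $T_Mg(x_k^-)=0$, and $RT_M=\frac12I$.

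Put $\xi=\lfloor(x_k^+-Mk+U-U')/M\rfloor$, so that $\|\xi\|_\infty\le3$ and $B_Mg(x_k^+)=\mathbb Eg(k+\xi)$. The vector $U-U'$ is symmetric, and $\lfloor(M-1-y)/M\rfloor=-\lfloor y/M\rfloor$. Hence $B_Mg(x_k^-)=\mathbb Eg(k-\xi)$, and

$$|Dg(k)|=\big|\mathbb E[2g(k)-g(k+\xi)-g(k-\xi)]\big|\le\Delta(g).$$

**(c)** Let $\kappa$ be the distribution of one coordinate of $U$. Its second difference has generating function $M^{-3}(1-z^M)^2(1+z+\dots+z^{M-1})$, so it is bounded in absolute value by $\gamma=2/M^3$.

Suppose $\eta=\kappa(t)-\kappa(t+1)>0$, and let $q=\lceil\eta/\gamma\rceil$. Then

$$0\le\kappa(t+q)\le\kappa(t)-q\eta+\tfrac12\gamma q(q-1)\le\kappa(t)-\frac{\eta^2}{2\gamma}.$$

It follows that $(\sqrt{\kappa(t)}-\sqrt{\kappa(t+1)})^2\le\eta^2/\kappa(t)\le2\gamma$. The case $\eta<0$ is symmetric. At most $3M$ values of $t$ contribute, so $\|\sqrt{\kappa(\cdot+1)}-\sqrt\kappa\|_2^2\le12/M^2$. By the triangle inequality, a shift by an integer $c$ gives at most $12c^2/M^2$.

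Let $\pi=\kappa^{\otimes n}$ and $v\in\mathbb Z^n$. Put $\rho_i=\langle\sqrt{\kappa(\cdot+v_i)},\sqrt\kappa\rangle\in[0,1]$. Then

$$\|\sqrt{\pi(\cdot+v)}-\sqrt\pi\|_2^2=2\Big(1-\prod_i\rho_i\Big)\le\sum_i2(1-\rho_i)\le12\|v\|^2/M^2.$$

By Cauchy–Schwarz,

$$\|\pi(\cdot+v)-\pi\|_1\le\sqrt{48}\,\|v\|/M.\tag{22}$$

Now $B_Mg$ is the convolution of $g(\lfloor\cdot/M\rfloor)$ with $\pi$ and with the reflection of $\pi$. Applying (22) to one factor gives $|B_Mg(x)-B_Mg(y)|\le7d/M$. Applying it to both factors, with $\|\xi\|^2\le9n$, gives $\Delta(B_Mg)\le432n/M^2$. The trivial bounds $2$ and $4$ complete the proof.

**(d)** Let $\nabla_i$ be the forward difference in coordinate $i$. On $t\ge0$, the function $(1-8t/n)_+^2$ is $16/n$-Lipschitz, and its derivative is $128/n^2$-Lipschitz. The function $\operatorname{dist}_1(x,Q_k)$ is a sum of $1$-Lipschitz functions of single coordinates. By (21), a unit edge or unit square meets the support of at most one bump. Therefore

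$$\|\nabla_i\Theta g\|_\infty\le\frac{16}n,\qquad\|\nabla_i\nabla_l\Theta g\|_\infty\le\frac{128}{n^2}\quad(i\ne l).$$

These bounds hold for the mirrored array as well. An edge or square of $\mathbb Z^n$ either folds onto one in the grid, or straddles a mirror and gives difference zero. The first bound also gives $\|\nabla_i^2\Theta g\|_\infty\le32/n$. Hence $\sum_{i,l}\|\nabla_i\nabla_l\Theta g\|_\infty\le160$.

In one variable, telescoping shows that the forward difference of

$$y\mapsto\frac1L\sum_{v=0}^{L-1}f(\lfloor(y+v)/L\rfloor)$$

is $L^{-1}(\nabla f)(\lfloor y/L\rfloor)$. Apply this with one uniform summand of $U$ for each difference. It shows that $\nabla_iB_Lf$ is $L^{-1}$ times an average of values of $\nabla_if$. It also shows that $\nabla_i\nabla_lB_Lf$ is $L^{-2}$ times an average of values of $\nabla_i\nabla_lf$, including when $i=l$.

With $L=M/64$ we obtain

$$|T_Mg(x)-T_Mg(y)|\le\frac{2^{10}\|x-y\|_1}{nM}\le\frac{2^{10}d}{\sqrt nM}.$$

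The left side is also at most $2$, by (a). Finally, a difference along $\xi$ with $\|\xi\|_\infty\le3$ is a sum of at most three shifted copies of $\pm\nabla_i$ for each $i$. So

$$\Delta(T_Mg)\le9\cdot160\cdot64^2/M^2\le6\cdot10^6/M^2.\qquad\square$$

## Appendix B Proof of Lemma 3

Both inequalities are unchanged when $A$ is replaced by its complement. We therefore assume that $A$ is nonempty and contains at most half of the grid. Put $P=|\partial A|/n$.

**(a)** Partition $G_\ell$ into cubes $Q$ of side $t$. Choose independent uniform points $x_Q\in Q$, and let $\sigma_t=t^n\sum_Q\delta_{x_Q}$.

A vector with $\|x\|\le\sqrt n\,t/32$ has $\|x\|_1\le nt/32$. The number of such integer vectors is at most

$$e^{n/8}\sum_{x\in\mathbb Z^n}e^{-4\|x\|_1/t}=\big(e^{1/8}\coth(2/t)\big)^n\le(3t/4)^n.$$

Here we used $\coth(2/t)\le(t/2)\coth1$ for $t\ge2$. So at most $(3/4)^n\ell^n\le\frac9{16}\ell^n$ points lie that close to the support.

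Since $\mathbb E\sigma_t(A)=|A|$, the quantity $\varepsilon_t=\mathbb E|\sigma_t(A)-|A||$ is at most $2|A|$. The variance of $\sigma_t(A)$ is $\sum_Q|A\cap Q|\,|Q\setminus A|$. Join each ordered pair of points of $Q$ by the path that adjusts the coordinates in order. An edge lies on at most $t^{n+1}$ such paths, and every path from $A$ to its complement crosses $\partial A$. The variance is therefore at most $t^{n+1}|\partial A|$. Writing $P=a^{n-1}$, we get

$$\frac{\varepsilon_t}t\le\min\Big\{\frac{2|A|}t,\ \sqrt n\,P\Big(\frac ta\Big)^{(n-1)/2}\Big\}.\tag{23}$$

Since $\sqrt n\,2^{-(n-1)/2}\le1$, the second bound shows that the terms with $t\le a/2$ total at most $P/(1-2^{-1/2})\le4P$.

If there is a term with $t>a/2$, then $a<\ell/4$. The inequality of Bollobás and Leader ([2], Theorem 3) states that, for $|A|\le\ell^n/2$,

$$|\partial A|\ge\min_{q\in\{1,\dots,n\}}q\,|A|^{1-1/q}\,\ell^{n/q-1}.$$

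The right side is nondecreasing in $|A|$. When $|A|\le(\ell/e)^n$, its minimum is attained at $q=n$. Thus $a\ge\min\{|A|^{1/n},\ell/e\}$, and $a<\ell/4$ forces $|A|\le a^n$. By the first bound in (23), the terms with $t>a/2$ total at most $8a^{n-1}=8P$.

**(b)** Choose $q=\lceil2^{n/4}\rceil$ independent uniform points $x_i\in G_2$, and let $\sigma=(2^n/q)\sum_i\delta_{x_i}$. By (5), at most $q2^{n/2}\le2^{n-1}$ points lie within Hamming distance $n/16$ of the support. All other points are at Euclidean distance at least $\sqrt n/4$ from it.

The mean and variance of $\sigma(A)$ give

$$\mathbb E\big|\sigma(A)-|A|\big|\le\min\big\{2|A|,\ (2^n|A|/q)^{1/2}\big\}.$$

The edge isoperimetric inequality for the cube [13] states that $|\partial A|\ge|A|\log_2(2^n/|A|)$. If $|A|\le2^{7n/8}$, it gives $2|A|\le16P$. Otherwise we use $|A|\le|\partial A|$ to get

$$(2^n|A|/q)^{1/2}\le2^{-n/16}|A|\le n2^{-n/16}P\le16P.\qquad\square$$
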